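\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HM}{\mathcal{H}_M}
\newcommand{\Hmix}[1]{H^{#1}_{\mathrm{mix}}}
\newcommand{\wce}{\mathrm{wce}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\title{Poincar\'e cubature for product measures:\\ $d+1$ eigenfunctions per node, with an error of optimal order}
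\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poincar\'e quadrature of Roustant, L\"uthen and Gamboa has $n$ nodes and positive weights, and it integrates exactly the first $2n$ eigenfunctions of the kernel of $H^1(\mu)$ on an interval. It rests on $T$-systems, which have no multivariate counterpart. We determine what replaces it when $\mu$ is a product of $d\ge2$ distributions with positive analytic densities on compact intervals. The first $M$ eigenfunctions of the product kernel are indexed by a hyperbolic cross. We prove that, for every $\varepsilon>0$ and large $M$, they are integrated exactly by a cubature with positive weights and at most $(1+\varepsilon)M/(d+1)$ nodes, whose worst-case error has the optimal order $M^{-1}(\log M)^{(d-1)/2}$. The same cubature can be made order-optimal for any finite range of mixed smoothness. We then prove that the constant $1/(d+1)$ is sharp for a generic product measure. This lower bound is not a count of unknowns and equations: it fails for the uniform distribution on the square, and in high dimension it fails for every such measure once negative weights are allowed.
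\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Motivation.}
Uncertainty quantification calls for the integral of an expensive function of $d$ independent random inputs. \citet{RLG} treat the case of one input. They show that $H^1(\mu)$ is a reproducing kernel Hilbert space whose Mercer eigenfunctions are those of the Poincar\'e inequality of $\mu$, and that these form a $T$-system. Hence $n$ nodes with positive weights can integrate the first $2n$ of them. For the uniform distribution they prove that this \emph{Poincar\'e quadrature} is asymptotically optimal.

For several inputs they refer to tensor products and sparse grids. Tensor products lose the rate of convergence. Sparse grids generally have negative weights, and they lose logarithmic factors in the error. The argument with $T$-systems cannot be repeated either, because there are no nontrivial ones on a cube of dimension $d\ge2$ \citep{Mairhuber}. We ask whether a positive formula of Gaussian type exists nevertheless, how many nodes it needs, and how accurate it can be.

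\paragraph{Problem considered.}
Let $\mu=\mu_1\otimes\dots\otimes\mu_d$, where the probability distribution $\mu_j$ has a density $\rho_j\propto e^{-V_j}$ on $[a_j,b_j]$ and $V_j$ is real analytic on this closed interval. Truncated normal and exponential distributions are examples. Let $(\lambda_{j,k},\varphi_{j,k})_{k\in\N}$ be the eigenvalues and $L^2(\mu_j)$-normalized eigenfunctions of $f\mapsto -f''+V_j'f'$ with Neumann conditions, with $\varphi_{j,0}=1$. We write $\Hmix{s}(\mu)$ for the Hilbert tensor product of the Sobolev spaces $H^s(\mu_j)$. By \citet{RLG}, the kernel of $\Hmix{1}(\mu)$ is
\[
K(x,y)=\sum_{k\in\N^d}\alpha_k\varphi_k(x)\varphi_k(y),\qquad
\alpha_k=\prod_{j=1}^d\frac1{1+\lambda_{j,k_j}},\qquad
\varphi_k(x)=\prod_{j=1}^d\varphi_{j,k_j}(x_j).
\]
The proxy space $\HM$ is spanned by the $M$ functions $\varphi_k$ with the largest $\alpha_k$, ties being broken arbitrarily. A \emph{cubature} is a functional $Qf=\sum_{i=1}^nw_if(x^i)$ with nodes in $\prod_j[a_j,b_j]$. It is \emph{positive} if all $w_i>0$, and \emph{exact} on $\HM$ if $Qf=\int f\,d\mu$ there. Its worst-case error $\wce(Q,\mathcal H)$ is the supremum of $|Qf-\int f\,d\mu|$ over the unit ball of $\mathcal H$. We denote by $n_\mu(M)$ the least number of nodes of a positive cubature that is exact on $\HM$. For $d=1$, the Poincar\'e quadrature gives $n_\mu(2n)=n$.

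\paragraph{Main result.}
Fix a closed disc of $\CC$, centered on $\R$, whose interior contains $[a_j,b_j]$. Let $\mathcal V_j$ be the closure of the real polynomials for the uniform norm on this disc. A property holds for \emph{generic} $\mu$ if it holds for all $(V_1,\dots,V_d)$ outside a meagre subset of the Banach space $\mathcal V=\prod_j\mathcal V_j$.

\begin{thm}[Poincar\'e cubature]\label{thm:main}
Let $d\ge2$.
\begin{itemize}
\item[(i)] For every $\mu$ as above, every $\varepsilon\in(0,1)$ and every integer $s_0\ge1$, there is a constant $C$ with the following property. For all large $M$, there is a positive cubature $Q$, exact on $\HM$, with at most $(1+\varepsilon)M/(d+1)$ nodes and
\begin{equation}\label{eq:wce}
\wce(Q,\Hmix{s}(\mu))\le C\,M^{-s}(\log M)^{(d-1)/2},\qquad s=1,\dots,s_0.
\end{equation}
\item[(ii)] For generic $\mu$,
\[
\lim_{M\to\infty}\frac{n_\mu(M)}{M}=\frac1{d+1}.
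\]
\end{itemize}
\end{thm}

No cubature with at most $M$ nodes and arbitrary real weights improves the order in \eqref{eq:wce}. This is the lower bound of Bykovskii and Temlyakov, see \citet[Chapter~8]{DTU}. So the proxy problem has a solution with nearly the fewest nodes that also solves the Bayesian quadrature problem up to a constant factor.

\paragraph{Originality of the problem.}
A node and its weight carry $d+1$ parameters, which suggests the constant. This count proves neither half of the theorem. It does not give real solutions with positive weights. It does not give a lower bound either, because the moments to be matched are always $(1,0,\dots,0)$ and the functions are products. For instance, a tensor product of Poincar\'e quadratures integrates a box of $2^d$ eigenfunctions per node, for every $\mu$. Part~(ii) therefore depends on the shape of the hyperbolic cross. Section~\ref{sec:cases} shows that it also depends on genericity and on positivity.

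\paragraph{Problem resolution.}
A Frolov lattice with about $M/(\log M)^{d-1}$ points integrates most of $\HM$ very accurately, and so does every shift of it. We superpose about $(\log M)^{d-1}$ shifts, chosen so that values and gradients at the nodes determine almost all of $\HM$. The errors that are not very small occur near the coordinate hyperplanes of the cross. We transfer them to $d$ thin slabs, where few nodes are needed, and a fixed point argument removes what is left. For the lower bound, positivity forces the tensor of weights to contain a large diagonal subtensor. The exactness conditions then have almost full codimension as equations in the \emph{values of the eigenfunctions}, and these values can be varied freely through the densities.

\paragraph{Links with literature.}
To our knowledge, the best previous bound for a general $\mu$ is $n_\mu(M)\le M$, from the Richter--Tchakaloff theorem. That theorem underlies recent positive kernel quadratures \citep{HOL,NSU}. The value $M/(d+1)$ is the usual target of numerical searches for polynomial cubatures \citep{XG,JN}, which have also been run on hyperbolic crosses \citep{KKN}. Corollary~\ref{cor:poly} shows that on hyperbolic crosses the target is asymptotically attainable. For Laplace eigenfunctions on a manifold, \citet{Steinerberger} bounds the number of eigenfunctions per node and asks whether the right constant is $d+1$. That isotropic question is different from ours, and we do not settle it. The rules of \citet{Frolov}, after a change of variables, attain the order \eqref{eq:wce}, but in general they are not exact on $\HM$.

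Several ideas in the proofs come from elsewhere. Correcting a nearly exact configuration by a topological argument is the method of \citet{BRV} for spherical designs, which \citet{XuXu} start from lattice-like points. Bounding an exceptional subspace by a trace goes back to \citet{Landau}, and \citet{Huang} uses it for positive sampling formulas. The choice of an extreme monomial in Proposition~\ref{prop:sampling} is a quantitative form of the method of \citet{Draisma}. The lower bound combines transversality, as in \citet{Uhlenbeck}, with two other devices. One is the independence of products of eigenfunctions, familiar from inverse spectral theory \citep{PT}. The other is the passage from diagonal subtensors to codimension, as in \citet{KMZ}.

\paragraph{Paper organization.}
Section~\ref{sec:background} collects known facts. Section~\ref{sec:sampling} chooses the shifts, Section~\ref{sec:almost} builds an almost exact cubature, and Section~\ref{sec:exact} makes it exact, which proves~(i). Section~\ref{sec:lower} proves~(ii). Section~\ref{sec:cases} treats polynomials, the uniform distribution and signed weights.

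\section{Background}\label{sec:background}

\subsection{Poincar\'e basis and hyperbolic cross}

An affine change of variable preserves the eigenfunctions and multiplies the eigenvalues by a constant, so we work on $[0,1]^d$. In univariate statements we often drop the index $j$. Thus
\begin{equation}\label{eq:ode}
-\varphi_k''+V'\varphi_k'=\lambda_k\varphi_k,\qquad \varphi_k'(0)=\varphi_k'(1)=0 .
\end{equation}
The eigenvalues are simple. The classical Sturm--Liouville asymptotics \citep[Chapter~1]{LS}, applied to $\sqrt\rho\,\varphi_k$, give, with a suitable choice of signs and uniformly in $x$,
\begin{equation}\label{eq:asymp}
\sqrt{\lambda_k}=\pi k+O(1/k),\qquad \sqrt{\rho(x)}\,\varphi_k(x)=\sqrt2\cos(\pi kx)+O(1/k).
\end{equation}
For $k\ge1$, the logarithmic derivative of $\varphi_k^2+\varphi_k'^2/\lambda_k$ is at most $2|V'|$ in modulus, so $|\varphi_k'|\le Ck$. As $V$ is analytic, Gronwall's inequality along complex segments then gives $r_0>0$ such that
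\begin{equation}\label{eq:complex}
|\varphi_k(x+z)|\le Ce^{C(1+k)|z|}\qquad(x\in[0,1],\ z\in\CC,\ |z|\le r_0).
\end{equation}

Put $\beta_{j,k}=\pi^{-1}(b_j-a_j)(1+\lambda_{j,k})^{1/2}$, with the eigenvalues of the original interval. These numbers are positive, strictly increasing in $k$, and equal to $k+O(1)$. We use nothing else about them. The index set $\Gamma$ of $\HM$ satisfies
\[
\Big\{k:\prod_j\beta_{j,k_j}<N\Big\}\subset\Gamma\subset\Big\{k:\prod_j\beta_{j,k_j}\le N\Big\}
\]
for some $N=N(M)$, which is our large parameter. We write $\ell=\log N$. The set $\Gamma$ is downward closed, and it lies between $\{\prod_j(1+k_j)\le cN\}$ and $\{\prod_j(1+k_j)\le CN\}$.

The number of $k\in\N^m$ with $\prod_j(1+k_j)\le v$ is at most $v(1+\log v)^{m-1}$ for $v\ge1$, and it is asymptotic to $v(\log v)^{m-1}/(m-1)!$. It follows that
\begin{equation}\label{eq:count}
\#\{k\in\Gamma:k_j\le v\}\le CN\ell^{d-2}\log(2+v),\qquad M\sim\frac{N\ell^{d-1}}{(d-1)!}.
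\end{equation}
For the second formula, use the first to discard the indices with $\min_jk_j\le\ell$.

\paragraph{Conventions.}
We fix a small $\eta>0$ and take $N$ large depending on $\eta$. The constants $C,c>0$ may change from line to line. They may depend on $\eta$, but not on $N$. The notation $X\lesssim\eta M$ means $X\le C_*\eta M$ with $C_*$ \emph{independent of $\eta$}. The constants in \eqref{eq:complex} and \eqref{eq:count} do not depend on $\eta$. A quantity is \emph{negligible} if it is $O(N^{-A})$ for every $A$.

The space $\HM$ carries the norm $\|\cdot\|$ of $L^2(\mu)$, and $\|\cdot\|_2$ is the equivalent Lebesgue norm. By \eqref{eq:complex}, a function $f\in\HM$ and its derivatives of order at most $2$ are bounded by $N^C\|f\|$. A functional that is uniformly negligible on the $\varphi_k$, $k\in\Gamma$, has negligible norm on $\HM$.

We prove part~(i) for the more general integral
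\[
\Int(f)=\int_{[0,1]^d}f\omega\,dx,\qquad\omega(x)=\prod_j\omega_j(x_j),
\]
where each $\omega_j$ is a probability density, analytic on $[0,1]$ and positive on $(0,1)$. In Sections~\ref{sec:almost} and~\ref{sec:exact}, exactness and worst-case errors refer to $\Int$. Theorem~\ref{thm:main} is the case $\omega_j=\rho_j$.

\subsection{Positive cubature}

\begin{prop}[Richter--Tchakaloff; see \citealp{BT}]\label{prop:RT}
Let $\sigma$ be a finite positive measure carried by a measurable set $X$, and let $W$ be a finite-dimensional space of bounded measurable real functions. Then a positive measure with at most $\dim W$ atoms, all in $X$, agrees with $\sigma$ on $W$.
\end{prop}

\subsection{Frolov lattices}

Let $\mathcal O\subset\R^d$ be the ring of integers of a totally real number field of degree $d$, embedded by its $d$ conjugates. For a constant $T\ge1$, to be fixed in Section~\ref{sec:shifts}, put $\Lambda^*=(TN)^{1/d}\mathcal O$. Let $\Delta\asymp N$ be its covolume and $\Lambda$ its dual lattice. Each translate of $\Lambda$ has $(1+o(1))\Delta$ points in a unit cube. A nonzero algebraic integer has norm at least $1$ in modulus, so
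\begin{equation}\label{eq:admissible}
|\zeta_1\cdots\zeta_d|\ge TN\qquad(\zeta\in\Lambda^*\setminus\{0\}).
\end{equation}
Cutting a box into boxes of volume less than $TN$, we obtain
\begin{equation}\label{eq:box}
\#\big((\xi+\Lambda^*)\cap B\big)\le1+|B|/(TN)\quad\text{for every axis-parallel box $B$ and every $\xi$}.
\end{equation}

\begin{prop}[\citealp{Frolov}; see \citealp{Skriganov} and \citealp{DTU}]\label{prop:frolov}
Let $s,p\ge1$ be integers and $m=p^d\Delta$. If $G\in\Hmix{s}(\R^d)$ vanishes outside $[0,1]^d$, then
\[
\Big|\frac1m\sum_{u\in p^{-1}\Lambda}G(u)-\int G\Big|\le Cm^{-s}(\log m)^{(d-1)/2}\|G\|_{\Hmix{s}},
\]
where $C$ depends only on $s$ and $\mathcal O$.
\end{prop}

\section{Values and gradients on shifted lattices}\label{sec:sampling}

\subsection{Aliasing classes}

Most of the frequencies of $\HM$ lie in
\[
S=\Big\{\xi\in\R^d:\ \eta N\le\prod_j|2\xi_j|\le(1+\eta)N,\quad\min_j|\xi_j|\ge N^\eta\Big\}.
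\]
Its volume is
\[
|S|=\int_{\eta N}^{(1+\eta)N}\frac{\log^{d-1}\big(v/(2N^\eta)^d\big)}{(d-1)!}\,dv\sim(1-d\eta)^{d-1}M,
\]
so $|S|\le M$. Sampling on $\Lambda$ confuses the frequencies in $\Al_\xi=(\xi+\Lambda^*)\cap S$. Let $m(\xi)=\#\Al_\xi$. For $\xi$ uniform on $\R^d/\Lambda^*$, the mean of $m(\xi)$ is $\bar m=|S|/\Delta\asymp\ell^{d-1}$.

\begin{lem}[Size and position of the classes]\label{lem:classes}
(a) $\E_\xi|m(\xi)-\bar m|=o(\bar m)$.\\
(b) For every $\xi$, we have $m(\xi)\le C\ell^{d-1}$, and an affine hyperplane contains at most $C\ell^{d-2}$ points of $\Al_\xi$.
\end{lem}

\begin{proof}
(a) Rescale by $(TN)^{-1/d}$. The lattice becomes $\mathcal O$. The set $S$ becomes the part $S'$ of the fixed shell $\{\eta\le2^dT\prod_j|\xi_j|\le1+\eta\}$ where $\min_j|\xi_j|\ge T^{-1/d}N^{\eta-1/d}$.

The group $U$ of squares of units acts by coordinatewise multiplication. It preserves $\mathcal O$, the shell and Lebesgue measure. By Dirichlet's unit theorem, $\log U$ is a lattice of full rank in the hyperplane of vectors with zero sum. Hence the shell has a fundamental domain $\mathcal D$ on which all $\log|\xi_j|$ are bounded. In logarithmic coordinates, $S'$ is a thickened $(d-1)$-simplex of side $\asymp\ell$. So the set $U_N$ of $u$ with $u\mathcal D\subset S'$ has $\asymp\ell^{d-1}$ elements, and only $O(\ell^{d-2})$ other tiles meet $S'$. Let $F$ be the $\mathcal O$-periodization of the indicator of $\mathcal D$. Then $m$ differs from $\sum_{u\in U_N}F\circ u^{-1}$ by $O(\ell^{d-2})$ in $L^1(\R^d/\mathcal O)$.

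The dual lattice of $\mathcal O$ consists of elements of the field, so its nonzero vectors have no zero coordinate. For a nontrivial character $e$ of $\R^d/\mathcal O$, the characters $e\circ u^{-1}$ are therefore pairwise distinct, and their average over $U_N$ has $L^2$ norm $(\#U_N)^{-1/2}$. Approximating $F$ in $L^2$ by trigonometric polynomials, we see that the average of $F\circ u^{-1}$ over $U_N$ tends in $L^2$ to the mean of $F$. This proves~(a).

(b) A dyadic cell $\prod_j\{2^{l_j}\le|\xi_j|<2^{l_j+1}\}$ that meets $S$ has $0\le l_j\le C\ell$ and $\sum_jl_j=\log_2N+O(1)$. There are $O(\ell^{d-1})$ such cells, and each contains $O(1)$ points of $\Al_\xi$ by \eqref{eq:box}. Write a hyperplane as $\sum_{j=0}^dc_ja_j=0$, with the convention $a_0=1$, $l_0=0$. At a point $a$ of $S$ on it, the largest of the numbers $|c_ja_j|$ is nonzero and at most $d$ times the second largest. So $l_i-l_j=\log_2|c_j/c_i|+O(1)$ for some $i\ne j$ with $c_ic_j\ne0$. Since $d\ge2$, this linear condition is independent of the one on $\sum_jl_j$. Only $O(\ell^{d-2})$ cells remain.
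\end{proof}

\subsection{A sampling inequality}

Put $r=\lceil M/((d+1)\Delta)\rceil$, so that $(d+1)r\ge\bar m$. Given shifts $t_1,\dots,t_r$, let $Y$ be the list of the points of $\Lambda+t_1,\dots,\Lambda+t_r$ that lie in $[\eta,1-\eta]^d$.

\begin{prop}[Sampling with $d+1$ data per node]\label{prop:sampling}
There are shifts $t_1,\dots,t_r$ and a subspace of $\HM$ of codimension $\lesssim\eta M$ on which
\begin{equation}\label{eq:sampling}
\sum_{y\in Y}\big(f(y)^2+|\nabla f(y)|^2\big)\ge N^{-C}\|f\|^2 .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: one class.} Let $E_\xi(t)$ be the matrix with one column for each $a\in\Al_\xi$, made of the $r$ blocks
\[
e^{2\pi\ii a\cdot t_i}(1,2\pi\ii a)^\top\in\CC^{d+1},\qquad i=1,\dots,r.
\]
Its singular values are at most $N^2$. Let $Z_\xi(t)$ be the span of the eigenvectors of $E_\xi^*E_\xi$ with eigenvalue less than $N^{-4/\eta}$. We claim that, for independent $t_i$ uniform on $\R^d/\Lambda$,
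\begin{equation}\label{eq:bad}
\E_t\dim Z_\xi(t)\le\eta\,m(\xi)+|m(\xi)-\bar m|+C\ell^{d-2}.
\end{equation}

Choose a linear form that is injective on $\Al_\xi$. The \emph{height} of a subset is the sum of the form over that subset. Let $B_1$ be the highest affine basis of $\R^d$ contained in $\Al_\xi$, let $B_2$ be the highest in $\Al_\xi\setminus B_1$, and so on. Each choice is unique, because a matroid with distinct element weights has a unique heaviest basis. Stop after $q$ steps, when $q=r$ or when the remaining points lie in a hyperplane. With $q'=(d+1)q$, Lemma~\ref{lem:classes}(b) gives
\[
m(\xi)-q'\le|m(\xi)-\bar m|+C\ell^{d-2}.
\]

Let $D(t)$ be the minor of $E_\xi(t)$ on the first $q$ blocks of rows and the columns $B_1\cup\dots\cup B_q$. By Laplace expansion, $D$ is a sum over the ordered partitions $(B_1',\dots,B_q')$ of these columns into affine bases. The term of a partition has frequency $\sum_{a\in B_i'}a$ in the variable $t_i$. Up to a common unimodular factor, $D$ is thus a trigonometric polynomial on $(\R^d/\Lambda)^q$.

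The partition $(B_1,\dots,B_q)$ is the only one whose sequence of heights is lexicographically largest. Its frequency is therefore a vertex of the Newton polytope of $D$, and no other partition contributes to it. Its coefficient is, up to sign, a product of $q$ determinants, each of modulus at least $(2\pi)^d\Delta\ge1$. Choose a circle subgroup along which this vertex has strictly the largest degree. Jensen's formula on each coset of that subgroup gives $\E_t\log|D|\ge0$.

Now $|D|$ is at most the product of the $q'$ largest singular values of $E_\xi$. If $z$ of them are less than $N^{-2/\eta}$, then $\log|D|\le(2q'-2z/\eta)\ell$. Hence $\E_tz\le\eta q'$. Since $\dim Z_\xi\le z+m(\xi)-q'$, we obtain \eqref{eq:bad}.

\emph{Step 2: band-limited functions.} By \eqref{eq:bad} and Lemma~\ref{lem:classes}(a), we can fix $t$ such that
\[
\int_{\R^d/\Lambda^*}\dim Z_\xi\,d\xi\le2\eta M.
\]
Let $P$ be the orthogonal projection of $L^2(\R^d)$ onto the functions $g$ such that $\hat g$ vanishes outside $S$ and $\hat g|_{\Al_\xi}\in Z_\xi$ for almost all $\xi$. The diagonal of its kernel is
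\[
\int_{\R^d/\Lambda^*}\sum_v\Big|\sum_{a\in\Al_\xi}v_ae^{2\pi\ii a\cdot x}\Big|^2d\xi,
\]
where $v$ runs over an orthonormal basis of $Z_\xi$. This function of $x$ is $\Lambda$-periodic with mean $\int\dim Z_\xi\,d\xi$. The unit cube is covered by period cells of total volume at most $2$. So the restriction of $P$ to $L^2([0,1]^d)$ has squared Hilbert--Schmidt norm at most $4\eta M$.

Write $\mathcal S(g)=\sum_{i=1}^r\sum_{y\in\Lambda+t_i}(|g(y)|^2+|\nabla g(y)|^2)$. If $\hat g$ vanishes outside $S$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\mathcal S(g)=\Delta\int_{\R^d/\Lambda^*}\big|E_\xi\,(\hat g|_{\Al_\xi})\big|^2d\xi\ \ge\ N^{-4/\eta}\|g-Pg\|_2^2 .
\end{equation}

\emph{Step 3: eigenfunctions.} Let $\mathcal H'$ be spanned by the $\varphi_k$, $k\in\Gamma$, with $\min_jk_j\ge4N^\eta$ and $\prod_jk_j\ge2\eta N$. By the counts of Section~\ref{sec:background}, its codimension is $\lesssim\eta M$. Let $\chi$ be a tensor product of smooth cutoffs with values in $[0,1]$, supported in $(\eta,1-\eta)$ and equal to $1$ on $[2\eta,1-2\eta]$.

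In one variable, test \eqref{eq:ode} against $a(x)e^{-2\pi\ii\xi x}$ with $a\in C_c^\infty(0,1)$. This gives
\[
(\lambda_k-4\pi^2\xi^2)\,\widehat{a\varphi_k}(\xi)=\widehat{a_0\varphi_k}(\xi)+\xi\,\widehat{a_1\varphi_k}(\xi),
\]
where $a_0,a_1\in C_c^\infty(0,1)$ do not depend on $k$ or $\xi$. When $k$ is large and $\big||2\xi|/k-1\big|\ge\eta/(4d)$, the factor on the left has modulus at least $c(k+|\xi|)^2$. By iteration, $\widehat{a\varphi_k}(\xi)=O((k+|\xi|)^{-A})$ there, for every $A$.

For $f\in\mathcal H'$, define $g$ by $\hat g=\mathbf 1_S\,\widehat{\chi f}$. The last estimate shows that $\|g-\chi f\|_{H^{d+1}(\R^d)}/\|f\|$ is negligible. A unit cube contains at most $N^2$ sampling points, so $\mathcal S(g-\chi f)/\|f\|^2$ is negligible by Sobolev embedding.

The quadratic form $\|P(\chi f)\|_2^2+\|(1-\chi)f\|_2^2$ has trace $\lesssim\eta M$ on $\mathcal H'$. This follows from Step~2 for the first term, and from the uniform boundedness of the $\varphi_k$ for the second. The form is therefore at most $\|f\|_2^2/16$ on a subspace of codimension $\lesssim\eta M$. Since $Pg=P(\chi f)$, we have $\|g-Pg\|_2\ge\|f\|_2/3$ on that subspace. By \eqref{eq:parseval}, $\mathcal S(\chi f)\ge N^{-C}\|f\|^2$ there. Finally, $\mathcal S(\chi f)$ is at most a constant times the left side of \eqref{eq:sampling}.
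\end{proof}

\section{An almost exact positive cubature}\label{sec:almost}

\subsection{Two univariate lemmas}

Put $\kappa=1/(8d)$. We call a function $a$ on $\R$ a \emph{Gevrey function} if it is bounded and $|a^{(m)}|\le C^mm^{(1+\kappa)m}$ for $m\ge1$. As is classical, this class contains cutoff functions. We can therefore fix the following two objects.
\begin{itemize}
\item An increasing bijection $h$ of $[0,1]$, equal to the identity on $[\eta,1-\eta]$, such that $h'$ is positive on $(0,1)$ and its extension by zero is a Gevrey function.
\item A Gevrey function $\psi$ with values in $[0,1]$, supported in an interval $I\subset[\eta,1-\eta]$ of length $\eta$, and equal to $1$ on a closed subinterval $I'$ of positive length.
\end{itemize}
For each integer $s\ge1$,
\begin{equation}\label{eq:change}
f\mapsto(f\circ h)\,h'\quad\text{is bounded from $H^s(0,1)$ to $H^s(\R)$.}
\end{equation}
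Indeed, the derivatives of $f$ of order less than $s$ are bounded, and $f^{(s)}$ occurs only in the term $(f^{(s)}\circ h)(h')^{s+1}$.

\begin{lem}[Fourier decay]\label{lem:decay}
Let $g_j$ be $\omega_j$ or $\omega_j\psi$, and put
\[
c_j(k,\xi)=\int_0^1\varphi_{j,k}(x)\,g_j(x)\,e^{-2\pi\ii\xi h^{-1}(x)}\,dx .
\]
Then $|c_j(k,\xi)|\le C$. Moreover there is $C_1\ge1$ such that
\[
|c_j(k,\xi)|\le C\exp\big(-c|\xi|^{1/(1+\kappa)}\big)\qquad\text{whenever }|\xi|\ge C_1(1+k).
\]
\end{lem}

\begin{proof}
The first bound is clear. The function $c_j(k,\cdot)$ is the Fourier transform of $G=(f\circ h)\,a$, where $f=\omega_j\varphi_{j,k}$ and $a$ is $h'$ or $\psi$. The value $G^{(m)}(u)$ does not change if $h$ and $a$ are replaced by their Taylor polynomials of degree $m$ at $u$. Consider the complex disc of center $u$ and radius
\[
\delta=c\min\big(m^{-\kappa},\,m/(1+k)\big).
\]
For small $c$, the Taylor polynomial of $a$ is bounded by $C$ on this disc, and that of $h$ stays within $C\delta$ of $h(u)$. By \eqref{eq:complex} and Cauchy's estimate,
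\[
|G^{(m)}|\le Cm!\,\delta^{-m}e^{Cm}\le\big(C_0\max(m^{1+\kappa},1+k)\big)^m
\]
for some $C_0\ge1$. Take $C_1=2C_0$ and $m=\lfloor(|\xi|/C_1)^{1/(1+\kappa)}\rfloor$. Integrating by parts $m$ times gives $|\hat G(\xi)|\le2^{-m}$.
\end{proof}

\begin{lem}[Low moments from a short interval]\label{lem:moments}
For $R\ge1$ and complex numbers $(z_k)_{0\le k<R}$, there is a function $\gamma$ with
\[
\int_0^1\gamma\,\varphi_{j,k}\,dx=z_k\quad(k<R),\qquad|\gamma|\le e^{CR}\max_k|z_k|\ \omega_j\psi .
\]
\end{lem}

\begin{proof}
Let $f$ be a combination of the $\varphi_{j,k}$, $k<R$, of norm $1$ in $L^2(\mu_j)$. Then $\sup_{[0,1]}|f|\ge1$. By \eqref{eq:complex}, $|f|\le e^{CR}$ on a fixed complex neighborhood of $[0,1]$. The two-constants theorem, applied in this neighborhood slit along $I'$, gives $\sup_{I'}|f|\ge e^{-CR}$. Since $|f'|\le CR^2$ on $[0,1]$, we get $\int|f|^2\omega_j\psi\ge e^{-CR}$. So the Gram matrix of these eigenfunctions for the weight $\omega_j\psi$ has an inverse of norm at most $e^{CR}$. Solve for $\gamma$ in the form $\omega_j\psi\sum_{k<R}v_k\varphi_{j,k}$.
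\end{proof}

\subsection{Resonant frequencies and the distribution of the shifts}\label{sec:shifts}

We now fix $T$ such that $\prod_j\big(C_1(1+k_j)\big)\le TN/2$ for all $k\in\Gamma$. Put
\[
L=\ell^{1+2\kappa},\qquad R=\ell^{2\kappa d}=\ell^{1/4},\qquad\tau=e^{-\sqrt\ell},\qquad p=\lfloor(\eta M/\Delta)^{1/d}\rfloor .
\]
Then $p^d\asymp\ell^{d-1}$ and $L^{d-1}/R=\ell^{d-1-2\kappa}$. For $\zeta\in\Lambda^*\setminus\{0\}$ and $v\ge1$, define
\[
J(\zeta)=\{j:|\zeta_j|>L\},\qquad\Pi(\zeta)=\prod_{j\in J(\zeta)}|\zeta_j|,\qquad
\Res_v=\Big\{\zeta\in\Lambda^*\setminus\{0\}:\Pi(\zeta)\le\frac{TN}{2v}\Big\}.
\]
By \eqref{eq:admissible}, $J(\zeta)$ is a nonempty proper subset of $\{1,\dots,d\}$ when $\zeta\in\Res_1$. For such $\zeta$, let $j(\zeta)$ be an index outside $J(\zeta)$ for which $|\zeta_j|$ is largest.

\begin{lem}\label{lem:res}
(a) $\#\Res_1\le C\ell^d$ and $\#\Res_R=o(\ell^{d-1})$.\\
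(b) The lattice $p\Lambda^*$ does not meet $\Res_R$, and $|\zeta_{j(\zeta)}|\ge c\ell$ for $\zeta\in p\Lambda^*\cap\Res_1$.
\end{lem}

\begin{proof}
Let $v\in\{1,R\}$. The points of $\Res_v$ with a given set $J$, of cardinality $q$, are covered by $O(\ell^{q-1})$ boxes
\[
\{|\zeta_j|\le2^{l_j}\ (j\in J),\quad|\zeta_j|\le L\ (j\notin J)\},\qquad l_j\in\N,\quad\sum_{j\in J}l_j=\lfloor\log_2(2^dTN/v)\rfloor.
\]
Each box contains the origin, so by \eqref{eq:box} it contains at most $CL^{d-q}/v$ nonzero lattice points. Hence $\#\Res_v\le CL^{d-1}/v$, which gives~(a).

For $\zeta\in p\Lambda^*\cap\Res_v$, inequality \eqref{eq:admissible} gives $\prod_{j\notin J(\zeta)}|\zeta_j|\ge2p^dv$. This product has at most $d-1$ factors, each at most $L$. For $v=R$ this is impossible, and for $v=1$ the largest factor is at least $c\ell$.
\end{proof}

For a measure $\nu$ on $\R^d/\Lambda$, write $\hat\nu(\zeta)=\int e^{2\pi\ii\zeta\cdot t}d\nu(t)$. Let $\nu_0$ be the uniform distribution on the $p^d$ points of $p^{-1}\Lambda/\Lambda$. Then $\hat\nu_0$ is the indicator of $p\Lambda^*$.

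Let $t_1,\dots,t_r$ be the shifts of Proposition~\ref{prop:sampling}, and put $w_*=1/(r(\#\Res_R+1))$. The function
\[
1-w_*\sum_{i=1}^r\ \sum_{\zeta\in\Res_R\cup\{0\}}e^{2\pi\ii\zeta\cdot(t-t_i)}
\]
is a nonnegative density for the normalized Haar measure. Apply Proposition~\ref{prop:RT} to it and to the real trigonometric polynomials with frequencies in $\Res_R\cup\{0\}$, and then add $w_*\sum_i\delta_{t_i}$. The result is a probability measure $\nu_1$ with at most $r+\#\Res_R+1$ atoms and $\hat\nu_1=0$ on $\Res_R$. We set
\[
\nu=(1-N^{-s_0-1})\,\nu_0+N^{-s_0-1}\nu_1 .
\]
Thus $\hat\nu=0$ on $\Res_R$, and $|\hat\nu|\le N^{-s_0-1}$ outside $p\Lambda^*$. The part $\nu_0$ will give the accuracy. The part $\nu_1$ provides the unknowns needed for exactness.

\subsection{Construction and worst-case error}

\begin{prop}[Almost exact cubature]\label{prop:almost}
There is a positive cubature $Q$ of bounded total mass such that:
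\begin{itemize}
\item[(a)] its number of nodes $n$ satisfies $n-M/(d+1)\lesssim\eta M$;
\item[(b)] the points of $Y$ are nodes, with weights at least $N^{-C}$;
\item[(c)] $Q-\Int$ has negligible norm on $\HM$;
\item[(d)] $Q$ satisfies \eqref{eq:wce}.
\end{itemize}
\end{prop}

\begin{proof}
Put $\Psi(x)=\sum_j\psi(x_j)$ and $g=\omega(1-\tau\Psi)\ge0$. Define the positive cubature
\[
Ff=\int\frac1\Delta\sum_{u\in(\Lambda+t)\cap(0,1)^d}(fg)\big(h(u_1),\dots,h(u_d)\big)\prod_jh'(u_j)\ d\nu(t).
\]
It satisfies (b), and its number of nodes is at most
\[
(1+o(1))\,\Delta\,(r+p^d+\#\Res_R+1)\le\frac M{d+1}+\eta M+o(M).
\]

\emph{Step 1: the error of $F$.} The function $g$ is a linear combination, with coefficients $1$ and $-\tau$, of $d+1$ products $\prod_jg_j(x_j)$ with $g_j$ as in Lemma~\ref{lem:decay}. By Poisson summation, one such product contributes
\begin{equation}\label{eq:poisson}
\sum_{\zeta\in\Lambda^*\setminus\{0\}}\hat\nu(\zeta)\prod_jc_j(k_j,\zeta_j)
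\end{equation}
to $F\varphi_k-\int\varphi_kg$. For $k\in\Gamma$, call $(k,\zeta)$ \emph{resonant} if $|\zeta_j|<C_1(1+k_j)$ for all $j\in J(\zeta)$.

A nonresonant term has a factor with $j\in J(\zeta)$ that is at most $C\exp(-cL^{1/(1+\kappa)})$, which is negligible. There are at most $N^C$ terms with $|\zeta|_\infty\le N^2$. The other terms are at most $C\exp(-c|\zeta|_\infty^{1/(1+\kappa)})$. So the nonresonant terms are negligible in total. For a resonant pair, the choice of $T$ gives
\[
\Pi(\zeta)\prod_{j\notin J(\zeta)}(1+k_j)\le TN/2 .
\]
Hence $\zeta\in\Res_1$. As $\hat\nu$ vanishes on $\Res_R$, only $\zeta\in\Res_1\setminus\Res_R$ matters. For such $\zeta$, resonance implies $1+k_{j(\zeta)}<R$.

\emph{Step 2: transfer to the slabs.} Fix $\zeta\in\Res_1\setminus\Res_R$ and put $i=j(\zeta)$. Let $\gamma_\zeta$ be given by Lemma~\ref{lem:moments} for the numbers $c_i(k,\zeta_i)$, $k<R$. Set
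\[
G_\zeta(x)=\gamma_\zeta(x_i)\prod_{j\ne i}g_j(x_j)\,e^{-2\pi\ii\zeta_jh^{-1}(x_j)} .
\]
If $(k,\zeta)$ is resonant, then $\int\varphi_kG_\zeta=\prod_jc_j(k_j,\zeta_j)$. Otherwise both sides are negligible, because the factors with $j\in J(\zeta)$ are unchanged and $|\gamma_\zeta|\le N$. Furthermore,
\begin{equation}\label{eq:small}
|\hat\nu(\zeta)|\,|\gamma_\zeta|\le\exp(CR-\ell^{3/4})\,\omega_i\psi .
\end{equation}
For $\zeta\in p\Lambda^*$ this follows from Lemmas~\ref{lem:decay} and~\ref{lem:res}(b), since $|\zeta_i|\ge c\ell\ge C_1(1+R)$. For the other $\zeta$ it follows from $|\hat\nu(\zeta)|\le N^{-s_0-1}$.

Sum the functions $\hat\nu(\zeta)G_\zeta$ over $\zeta\in\Res_1\setminus\Res_R$ and over the $d+1$ products, with their coefficients. Let $G$ be the real part of the sum. Then $F\varphi_k-\int\varphi_k(g+G)$ is negligible, uniformly for $k\in\Gamma$. By \eqref{eq:small} and Lemma~\ref{lem:res}(a), $|G|\le\tau\omega\Psi$. Therefore
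\[
d\sigma=(\omega-g-G)\,dx=(\tau\omega\Psi-G)\,dx
\]
is a positive measure, with density at most $C\tau$, carried by the slabs $\{x_j\in I\}$. The functional $F+\sigma-\Int$ is negligible on $\HM$.

\emph{Step 3: discretization of $\sigma$.} Split $\sigma$ into positive measures $\sigma_1,\dots,\sigma_d$, with $\sigma_j$ carried by the $j$-th slab. We define a space $W_j$. Cut $\Gamma$ into rows in the direction $j$. On a row, the indices $k_i$ with $i\ne j$ are fixed and $0\le k_j<v$.
\begin{itemize}
\item If $v\le\ell^3$, put the eigenfunctions of the row in $W_j$. By \eqref{eq:count}, these rows contribute $o(M)$ dimensions.
\item If $v>\ell^3$, put in $W_j$ the products of $\prod_{i\ne j}\varphi_{i,k_i}(x_i)$ with the polynomials in $x_j$ of degree at most $C_*\eta v$.
\end{itemize}
In the second case, apply \eqref{eq:complex} on the disc of radius $2\eta$ around the midpoint of $I$. For a large $C_*$, independent of $\eta$, the Taylor polynomial of that degree approximates $\varphi_{j,k_j}$ on $I$ within $Ce^{-\eta v}$, which is negligible. So $\dim W_j\lesssim\eta M$, and on the $j$-th slab every $\varphi_k$, $k\in\Gamma$, is at negligible uniform distance from $W_j$.

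For $l\in\N^d$, let $\mathcal P_l$ be the space of functions that are polynomial, of degree less than $s_0$ in each variable, on every half-open dyadic box with sides $2^{-l_1},\dots,2^{-l_d}$. The last interval in each direction is taken closed. Write $|l|=\sum_jl_j$ and $m=\lfloor\log_2(N/\ell)\rfloor$. The space $\mathcal P=\sum_{|l|\le m}\mathcal P_l$ has dimension $O(2^mm^{d-1})=o(M)$.

Apply Proposition~\ref{prop:RT} to $\sigma_j$ and $W_j+\mathcal P$, with atoms in the $j$-th slab. Let $\tilde\sigma$ be the sum of the resulting measures. It has $\lesssim\eta M$ atoms and the same mass as $\sigma$. The cubature $Q=F+\tilde\sigma$ satisfies (a), (b) and (c).

\emph{Step 4: worst-case error.} Let $f$ have norm $1$ in $\Hmix{s}(\mu)$, with $1\le s\le s_0$. We have
\[
Qf-\Int(f)=\Big(Ff-\int fg\Big)-\int fG+\int f\,d(\tilde\sigma-\sigma).
\]
In the first term, $\nu_0$ contributes at most $CM^{-s}(\log M)^{(d-1)/2}$. This follows from Proposition~\ref{prop:frolov}, the tensor power of \eqref{eq:change}, and $p^d\Delta\asymp M$. The measure $\nu_1$ contributes $O(N^{-s_0-1})$.

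For the second term, \eqref{eq:change} shows that $g_je^{-2\pi\ii\zeta_jh^{-1}}$ has norm at most $C|\zeta_j|^{-s}$ in the dual of $H^s(0,1)$. Dual norms multiply under tensor products. So $G_\zeta$ has dual norm at most
\[
C\,\Pi(\zeta)^{-s}\|\gamma_\zeta\|_\infty\le C(R/N)^s\|\gamma_\zeta\|_\infty.
\]
By \eqref{eq:small}, $|\int fG|\le\tau N^{-s}$.

For the third term, expand $f=\sum_lf_l$ with $f_l\in\mathcal P_l$, using tensor products of differences of successive univariate $L^2$ projections. The univariate approximation bound tensorizes to $\|f_l\|_2\le C2^{-s|l|}$. Summing over the boxes $B$ of level $l$, we have $\sum_B\sup_B|f_l|^2\le C2^{|l|}\|f_l\|_2^2$. In particular the expansion converges uniformly.

The terms with $|l|\le m$ contribute nothing. If $|l|>m$, each box $B$ lies in a box whose indicator belongs to $\mathcal P$ and whose volume is $2^{-m}$. Hence $\tilde\sigma(B)\le C\tau2^{-m}$ and $\sum_B\tilde\sigma(B)^2\le C\tau^22^{-m}$. By the Cauchy--Schwarz inequality,
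\[
\int|f_l|\,d\tilde\sigma\le C\tau\,2^{-m/2}\,2^{(1/2-s)|l|},
\]
and the same holds for $\sigma$. The third term is thus at most $C\tau2^{-sm}m^{d-1}\le\tau\ell^CN^{-s}$. Since $\tau$ is smaller than every negative power of $\ell$, the last two terms are $o(M^{-s})$. This proves~(d).
\end{proof}

\section{Existence of the Poincar\'e cubature}\label{sec:exact}

We move the nodes of $Y$ and change their weights. A few additional light nodes handle the directions that these variations do not control.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $Q$ be given by Proposition~\ref{prop:almost}, with weights $w_y$ at the points $y\in Y$. Identify $\HM$ with its dual. For $u=(u_y^0,u_y^1)_{y\in Y}\in(\R\times\R^d)^Y$ with $|u|\le\eta$, let $Q_u$ be obtained from $Q$ by replacing $(w_y,y)$ with $(w_y+u_y^0,\,y+u_y^1)$. On $\HM$,
\[
Q_u=Q+Au+\mathcal N(u),\qquad A^*f=\big(f(y),\,w_y\nabla f(y)\big)_{y\in Y},\qquad\|\mathcal N(u)\|\le N^C|u|^2,
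\]
where $A$ is linear and $\mathcal N$ is continuous. By Proposition~\ref{prop:sampling}, property~(b) and the min-max principle, there is a spectral subspace $\mathcal E$ of $AA^*$, of dimension $q\lesssim\eta M$, such that $AA^*\ge N^{-C}$ on $\mathcal E^\perp$.

Choose $z_1,\dots,z_q\in[0,1]^d$ that maximize the modulus of the evaluation determinant of a basis of $\mathcal E$. The Lagrange functions are then bounded by $1$, so $\|f\|\le\sum_i|f(z_i)|$ on $\mathcal E$. Put $Bv=\sum_iv_i\delta_{z_i}$. For $f=f_1+f_2$ with $f_1\in\mathcal E^\perp$ and $f_2\in\mathcal E$, we have
\[
\|f_1\|\le N^C|A^*f|,\qquad\|f_2\|\le N^C\big(|B^*f|+\|f_1\|\big).
\]
Hence $(u,v)\mapsto Au+Bv$ has a linear right inverse $\mathcal L$ of norm at most $N^C$.

We next give the $z_i$ positive weights. For $f\in\HM$ we have $\|\nabla f\|_\infty\le N^C\|f\|_\infty$, and each $\omega_j$ vanishes at most to finite order at $0$ and $1$. So $\|f\|_\infty\le N^C\int|f|\omega$. By the Hahn--Banach theorem, $\sum_i\delta_{z_i}$ agrees on $\HM$ with a measure $b\,\omega\,dx$, where $|b|\le N^C$. For some $w\in[N^{-C},1/M]$, the measure $(1-wb)\,\omega\,dx$ is therefore positive and has mass at most $2$. Apply Proposition~\ref{prop:RT} to it and to $\mathcal E+\R1$, and add $w\sum_i\delta_{z_i}$.

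We obtain a positive cubature $Q'$ of mass $1$, with at most $2q+1$ nodes and weight at least $w$ at each $z_i$, such that $Q'-\Int$ vanishes on $\mathcal E$. Consequently $Q'-\Int=-Au_0$ on $\HM$ for some $u_0$ with $|u_0|\le N^C$.

Let $t=N^{-C_2}$, where $C_2$ is a constant much larger than $s_0$ and than the exponents above. On $\HM$, the equation
\begin{equation}\label{eq:exact}
Q_{tu_0+u}+tQ'+Bv=(1+t)\,\Int
\end{equation}
is equivalent to $Au+Bv=-(Q-\Int)-\mathcal N(tu_0+u)$. Consider the continuous map
\[
(u,v)\longmapsto-\mathcal L\big(Q-\Int+\mathcal N(tu_0+u)\big)
\]
on the closed ball of radius $t^{3/2}$. Since $Q-\Int$ is negligible, for large $N$ its values have norm at most $N^Ct^2$, with $C$ independent of $C_2$. It therefore maps the ball into itself, and Brouwer's theorem gives a solution of \eqref{eq:exact}.

The weights at the points of $Y$ change by at most $N^Ct$, so they stay positive. The weights at the $z_i$ are at least $tw-t^{3/2}>0$. Dividing the left side of \eqref{eq:exact} by $1+t$, we get a positive cubature that is exact on $\HM$. It has at most $M/(d+1)+C_*\eta M$ nodes, and we choose $\eta$ small in terms of $\varepsilon$.

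Finally, $x\mapsto\delta_x$ is bounded and $\frac12$-H\"older continuous in the dual of $\Hmix{1}(\mu)$. The correction thus changes each worst-case error by at most $N^Ct^{1/2}\le N^{-s_0-1}$, and \eqref{eq:wce} is preserved.
\end{proof}

\section{Minimal number of nodes for a generic product measure}\label{sec:lower}

In this section $\omega_j=\rho_j$, and the nodes of a cubature are distinct.

\subsection{Positive cubatures contain large diagonal sets}

\begin{defi}[Diagonal set]
A subset $X_0$ of a set of nodes $X$ is \emph{diagonal} if, for every $j$, its points have pairwise different $j$-th coordinates, and if the grid $\prod_j\{x_j:x\in X_0\}$ contains no point of $X\setminus X_0$.
\end{defi}

\begin{lem}\label{lem:diagonal}
If a positive cubature with at most $M$ nodes is exact on $\HM$, then its nodes contain a diagonal set of at least $cN/\ell^{2d+3}$ points.
\end{lem}

\begin{proof}
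The $j$-th marginal of the cubature is a probability measure $\sigma$ on $[0,1]$. It integrates $\varphi_{j,k}$ exactly for $k<m=\lfloor cN\rfloor$. So, for each $y$, it gives the value $1$ to
\[
x\mapsto\sum_{k<m}(1-k/m)\,\varphi_{j,k}(x)\varphi_{j,k}(y).
\]
By \eqref{eq:asymp}, this sum equals
\[
\frac{F_m(\pi(x-y))+F_m(\pi(x+y))}{2\sqrt{\rho_j(x)\rho_j(y)}}+O(\ell),
\]
where $F_m\ge0$ is the Fej\'er kernel, with $F_m(0)=m$. Hence $\sigma(\{y\})\le C\ell/N$. In other words, each hyperplane $\{x_j=y\}$ has mass at most $C\ell/N$.

Call such a hyperplane \emph{crowded} if it contains more than $\ell^{d+1}$ nodes. There are at most $dM/\ell^{d+1}$ crowded hyperplanes, of total mass $O(1/\ell)$. So at least $cN/\ell$ nodes lie on none of them. Form a graph on these nodes by joining two of them when they share a coordinate. Its degree is at most $d\ell^{d+1}$. A greedy choice gives a set $X_0$ of at least $cN/\ell^{2d+3}$ vertices at mutual distance at least $3$.

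A node in the grid of $X_0$ lies on no crowded hyperplane, so it is a vertex of the graph. It cannot share coordinates with two different points of $X_0$. It therefore belongs to $X_0$.
\end{proof}

\subsection{Codimension of the exactness conditions}

In this subsection $N$ is an integer, large in terms of $\eta$ and $d$ only. Put
\[
\Gamma'(N)=\Big\{k\in\N^d:\ \min_jk_j\ge N^\eta,\ \prod_jk_j\le N\Big\},\qquad M'=\#\Gamma'(N).
\]
By the counts of Section~\ref{sec:background},
\[
(1-C_*\eta)\frac{N\ell^{d-1}}{(d-1)!}\le M'\le N(1+\ell)^{d-1}.
\]
Given a cubature, we introduce an unknown $U_{j,y,k}$ for each direction $j$, each $j$-th coordinate $y$ of a node, and each $1\le k\le N$. It stands for $\varphi_{j,k}(y)$. The exactness conditions indexed by $\Gamma'(N)$ become
\begin{equation}\label{eq:system}
\sum_{i=1}^nw_i\prod_{j=1}^dU_{j,\,x^i_j,\,k_j}=0\qquad(k\in\Gamma'(N)).
\end{equation}

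\begin{prop}[Codimension]\label{prop:codim}
Suppose that all $w_i\ne0$ and that the nodes contain a diagonal set of $r\ge N^{1-\eta/4}$ points. Then the complex solution set of \eqref{eq:system} has codimension at least $(1-\eta)M'$.
\end{prop}

\begin{proof}
The solution set is a cone, so all its components contain the origin. Its codimension is therefore at least that of any linear section, measured inside the linear subspace. Set $U_{j,y,k}=0$ unless $y$ is the $j$-th coordinate of a point of the diagonal set. We are left with the system
\begin{equation}\label{eq:diag}
\sum_{i=1}^rw_i\prod_ja^i_{j,k_j}=0\qquad(k\in\Gamma'(N))
\end{equation}
in $r$ independent vectors $a^1,\dots,a^r\in\CC^{dN}$.

Let $W_0$ be the space of polynomials on $\CC^{dN}$ spanned by the $M'$ monomials $\prod_ja_{j,k_j}$, $k\in\Gamma'(N)$. Define
\[
W_i=\{P\in W_{i-1}:\nabla P(a^i)=0\},\qquad i=1,\dots,r.
\]
The Jacobian of \eqref{eq:diag} has rank $M'-\dim W_r$. Near a solution with $\dim W_r\le\eta M'$, the solutions lie in a manifold of codimension at least $(1-\eta)M'$. It remains to show that the set $\Sigma$ of tuples with $\dim W_r>\eta M'$ has codimension at least $M'$.

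Put $q=\lfloor N^{\eta/2}\rfloor$. For a subspace $W\subset W_0$, let $\Sigma(W)$ be the cone of those $a$ at which the map $W\ni P\mapsto\nabla P(a)$ has rank at most $q$. We claim that
\begin{equation}\label{eq:claim}
\dim W>\eta M'\quad\Longrightarrow\quad\operatorname{codim}\Sigma(W)\ge q .
\end{equation}

Let $\CC^*$ rescale the variables, with integer exponents chosen so that the $M'$ monomials have distinct weights. Along the orbit of $W$ in the Grassmannian, $\dim\Sigma(W)$ is constant. The limit $W'$ of the orbit is invariant, so it is spanned by monomials. The dimension of the fibers of a projective morphism is upper semicontinuous, whence $\dim\Sigma(W)\le\dim\Sigma(W')$.

Each variable occurs in at most $N^{1-\eta}(1+\ell)^{d-2}$ of our monomials, and $W'$ contains more than $\eta M'$ of them. A greedy choice gives $2q$ monomials of $W'$ in pairwise disjoint sets of variables. At a point of $\Sigma(W')$, at least $q$ of these have zero gradient. As $d\ge2$, each of those has a vanishing variable. This proves \eqref{eq:claim}.

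For a tuple in $\Sigma$, the dimension of $W_i$ drops by more than $q$ for at most $M'/q\le r/2$ indices $i$. For all other indices, $a^i\in\Sigma(W_{i-1})$, and $W_{i-1}$ depends only on $a^1,\dots,a^{i-1}$. Fix the set of these indices and bound the dimension of the fibers one vector at a time. By \eqref{eq:claim}, $\operatorname{codim}\Sigma\ge qr/2\ge M'$.
\end{proof}

\subsection{Variation of the eigenfunctions with the density}

\begin{prop}[Values of eigenfunctions vary freely]\label{prop:submersion}
Fix $j$, an integer $N$ and a finite set $X\subset[0,1]$. The map
\[
(V,\theta)\in\mathcal V_j\times(\R\setminus\{0\})^N\longmapsto\big(\theta_k\varphi_k(y)\big)_{1\le k\le N,\ y\in X}
\]
is a submersion.
\end{prop}

\begin{proof}
The map is smooth because the eigenvalues are simple. A linear form that vanishes on the range of its derivative is given, after absorbing the factors $\theta_k$, by signed measures $\sigma_1,\dots,\sigma_N$ on $X$. We show that they are zero.

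Varying $\theta_k$ gives $\sigma_k(\varphi_k)=0$. By the Fredholm alternative, there is $g_k\in H^1(0,1)$ with $\int g_k\varphi_k\rho=0$ and
\begin{equation}\label{eq:green}
\int_0^1(g_k'f'-\lambda_kg_kf)\,\rho\,dx=\sigma_k(f)\qquad(f\in H^1(0,1)).
\end{equation}
Now vary $V'$ in the direction of a polynomial $v$. The variation $\dot\varphi_k$ satisfies the Neumann conditions and
\[
-\dot\varphi_k''+V'\dot\varphi_k'-\lambda_k\dot\varphi_k=\dot\lambda_k\varphi_k-v\varphi_k'.
\]
Taking $f=\dot\varphi_k$ in \eqref{eq:green}, we get $\sigma_k(\dot\varphi_k)=-\int v\,p_k$, where $p_k=\rho g_k\varphi_k'$. As $v$ is arbitrary, $\sum_kp_k=0$ on $[0,1]$.

We show that all $g_k$ vanish, working from left to right. Let $(y,y')$ be a component of $(0,1)\setminus X$ such that either $y=0$, or $g_k(y)=0$ for all $k$. On this interval $g_k$ solves the same differential equation as $\varphi_k$. Put
\[
A_k=\rho g_k\varphi_k,\qquad B_k=\rho g_k'\varphi_k',\qquad S_k=\rho\,(g_k\varphi_k)'.
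\]
The difference $S_k-2p_k$ is a Wronskian, so it is constant. Direct differentiation gives
\[
p_k'=B_k-\lambda_kA_k,\qquad A_k'=-V'A_k+S_k,\qquad B_k'=V'B_k-\lambda_kS_k .
\]
Suppose that $\sum_kc_kp_k=0$ on $(y,y')$. Then $\sum_kc_kB_k=\sum_kc_k\lambda_kA_k$. Call this function $Z$, and put $P=\sum_kc_k\lambda_kS_k$. The two expressions for $Z$ give
\[
Z'=V'Z-P\qquad\text{and}\qquad Z'=-V'Z+P.
\]
So $Z$ is constant and $P=V'Z$. At the left end, all $B_k$ vanish if $y=0$, and all $A_k$ vanish otherwise. Hence $Z=0$ and $P=0$, so that $\sum_kc_k\lambda_kp_k$ is constant. This constant is zero, since every $p_k$ vanishes at $y$.

By induction, $\sum_k\lambda_k^mp_k=0$ for all $m\ge0$. The $\lambda_k$ are distinct, so each $p_k$ vanishes on $(y,y')$. For $k\ge1$ the zeros of $\varphi_k'$ are isolated, and therefore $g_k=0$ on $[y,y']$. We can now pass to the next interval. In the end all $g_k$ vanish on $[0,1]$, and \eqref{eq:green} gives $\sigma_k=0$.
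\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix a small rational $\eta$, a large integer $N$, and $n$ with $(d+1)n\le(1-2\eta)M'$. A \emph{pattern} for $n$ distinct nodes specifies, in each direction, which nodes share their coordinate and which coordinates equal $0$ or $1$. The pattern determines the diagonal sets and the form of \eqref{eq:system}. Fix a pattern that has a diagonal set of at least $N^{1-\eta/4}$ points.

Let $\mathcal Z$ be the set of real pairs $(w,U)$ that solve \eqref{eq:system} and have all $w_i\ne0$. It is semialgebraic, and Proposition~\ref{prop:codim} bounds the dimension of its fiber over each $w$. So $\mathcal Z$ is a finite union of smooth manifolds of codimension at least $(1-\eta)M'$.

Consider the parameters formed by the nonzero weights $w$, the distinct coordinates $y\in(0,1)$ of the nodes, and nonzero factors $\theta_{j,k}$ with $1\le k\le N$. Since $d\ge2$, we have $N=o(M')$. The parameters thus range over a manifold of dimension at most
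\[
(d+1)n+dN<(1-\eta)M'.
\]
By Proposition~\ref{prop:submersion}, applied in each direction, the $C^1$ map
\[
(V_1,\dots,V_d,w,y,\theta)\longmapsto\Big(w,\ \big(\theta_{j,k}\varphi_{j,k}(y)\big)_{j,y,k}\Big)
\]
is a submersion. The preimage of each stratum of $\mathcal Z$ is a separable Banach manifold, and its projection to $\mathcal V$ is a Fredholm map of negative index. Such a map has no regular points, so its image is meagre by the Sard--Smale theorem \citep{Smale}.

Remove from $\mathcal V$ the countable union of these images over all $\eta$, $N$, $n$ and patterns. For each remaining $\mu$ we have the following statement. If a cubature with nonzero weights annihilates $\varphi_k$ for all $k\in\Gamma'(N)$, and has a diagonal set of at least $N^{1-\eta/4}$ nodes, then it has more than $(1-2\eta)\#\Gamma'(N)/(d+1)$ nodes.

Fix such a $\mu$. For large $M$, take a positive cubature with $n_\mu(M)\le M$ nodes that is exact on $\HM$. Put $N'=\lfloor(1-\eta)N(M)\rfloor$. Since $\beta_{j,k}=k+O(1)$, we have $\Gamma'(N')\subset\Gamma$, and $\#\Gamma'(N')\ge(1-C_*\eta)M$. The cubature annihilates the corresponding $\varphi_k$, as they have mean zero. By Lemma~\ref{lem:diagonal}, it has a diagonal set of the required size. Hence
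\[
\liminf_{M\to\infty}\frac{n_\mu(M)}M\ge\frac{(1-2\eta)(1-C_*\eta)}{d+1}.
\]
Letting $\eta\to0$ and using part~(i) completes the proof.
\end{proof}

\section{Particular cases}\label{sec:cases}

\subsection{Algebraic polynomials}

\begin{cor}[Hyperbolic cross polynomials]\label{cor:poly}
Let $d\ge2$, and let $M$ be the number of monomials $x^k$ with $\prod_j(1+k_j)\le N$. As $N\to\infty$, there is a positive cubature with at most $(1+o(1))M/(d+1)$ nodes in $[-1,1]^d$ that integrates all these monomials exactly for Lebesgue measure.
\end{cor}

\begin{proof}
Substitute $x_j=\cos\pi u_j$. The index set is downward closed, so the span of the monomials becomes that of the functions $\prod_j\cos\pi k_ju_j$ with the same indices. Up to normalization, these form the Poincar\'e basis of the uniform distribution. Apply Sections~\ref{sec:sampling} to~\ref{sec:exact} with $\beta_{j,k}=1+k$ and $\omega_j(u)=\frac\pi2\sin\pi u$.
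\end{proof}

\subsection{The hypotheses of the lower bound}

\begin{example}[The uniform distribution is exceptional]
Let $\mu$ be uniform on $[0,1]^2$. The substitution $x_j=2\operatorname{dist}(u_j,\Z)$ turns $\cos\pi k_jx_j$ into $\cos2\pi k_ju_j$. A Fibonacci lattice rule with $n$ nodes is exact for the trigonometric frequencies $k$ with $\prod_j\max(1,|k_j|)\le cn$ \citep[Chapter~8]{DTU}. Hence $n_\mu(M)=O(N)=O(M/\log M)$. By Theorem~\ref{thm:main}(ii), arbitrarily small analytic perturbations of the two marginal densities destroy this logarithmic saving.
\end{example}

\begin{example}[Signed weights need fewer nodes in high dimension]
Split the variables into two groups, of sizes $d_1,d_2\ge2$. For the $i$-th group, let $Q^{(i)}_v$ be a smallest positive cubature that is exact for the indices with $\prod\beta_{j,k_j}\le v$, and let it be zero if there is no such index. Form the Smolyak combination
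\[
Q=\sum_{l\in\Z}\big(Q^{(1)}_{4^l}-Q^{(1)}_{4^{l-1}}\big)\otimes Q^{(2)}_{N/4^{l-1}},
\]
which is a finite sum. Let $k\in\Gamma$, and let the product of its $\beta_{j,k_j}$ over the first group lie in $(4^{m-1},4^m]$. The terms with $l>m$ annihilate $\varphi_k$. For $l\le m$ the second factor is exact, and the sum telescopes. So $Q$ is exact on $\HM$. By Theorem~\ref{thm:main}(i) and \eqref{eq:count}, its number of nodes is at most
\[
\frac{(5+o(1))N}{(d_1+1)(d_2+1)}\sum_{0\le l\le\ell/\log4}\frac{(l\log4)^{d_1-1}(\ell-l\log4)^{d_2-1}}{(d_1-1)!\,(d_2-1)!}\ \sim\ \frac5{\log4}\,\frac M{(d_1+1)(d_2+1)} .
\]
For $d\ge12$ and a balanced split, the constant is smaller than $1/(d+1)$. Positivity is therefore essential in Theorem~\ref{thm:main}(ii).
\end{example}

\begin{rem}
Theorem~\ref{thm:main} is an asymptotic existence result for fixed $d$. The proof needs $\log M$ to be large, and it does not provide a practical algorithm. Analyticity enters through \eqref{eq:complex}. We do not know whether part~(i) holds for all the piecewise $C^1$ densities of \citet{RLG}, or whether the constant in \eqref{eq:wce} can be taken independent of $\varepsilon$.
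\end{rem}

\end{document}
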